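# Optimal Excess Risk without Covering Numbers for Federated Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the statistical guarantees of Sun and Wei for federated minimax learning can be improved. Their bound adds two terms: the Rademacher complexity of the models against a fixed adversary, and a covering term for the adversary's feasible set. With $N$ samples and a $q$-dimensional adversary, the second term is about $\sqrt{q/N}$. We first construct a convex-concave problem on which the empirical minimax solution has excess risk of this order, although the first term is at most $1/\sqrt N$. We then show that the covering term can be deleted by changing the estimator. For every convex-concave loss that is Lipschitz in the adversary's variable, averaging the minimax solutions of random half-samples gives excess risk $\mathcal O(r+1/\sqrt N)$ with high probability. Here $r$ is the largest empirical Rademacher complexity against a fixed adversary. The bound is dimension-free and allows arbitrarily heterogeneous agents. We prove a matching lower bound, and show that every algorithm pays $\sqrt{q/N}$ if either convexity or concavity is dropped. Finally, we characterize the optimal duality gap of stochastic matrix games by two one-player complexities.

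## 1 Introduction

Many learning tasks train a model against an adversary, who may reweight the data, perturb it, or search for a discriminating test. In the federated version, the data belong to several agents with different distributions. The goal is a model whose worst-case population risk is nearly minimal.

Sun and Wei [1] treat this problem in two steps. Their algorithm FedGDA-GT solves the empirical minimax problem, and a uniform convergence bound relates it to the population problem. The bound measures the complexity of the models only against one adversary at a time. It then takes a union bound over a net of adversaries, and becomes vacuous once the adversary's dimension reaches the sample size.

In this work, we determine when this second cost is necessary. It is necessary for uniform convergence and for the empirical minimax solution. For convex-concave losses, however, it is not necessary for learning. The agents can avoid it by solving the same empirical problem on several half-samples and averaging the results. No Lipschitz condition or curvature in the model variable is needed.

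### 1.1 Related work

**Uniform convergence.** The bound of [1] extends that of agnostic federated learning [2]. Chain rules for Gaussian and Rademacher averages [3, 4, 5] replace a union bound by the width of the index set. For a Euclidean ball of adversaries, this still costs $\sqrt{q/N}$. In stochastic convex minimization, learning is known to be possible without uniform convergence [6, 7]. Our examples borrow from [7] the use of a packing to activate one function at a time.

**Dimension-free minimax learning.** Stochastic approximation [8] and stability [9, 10, 11] give dimension-free rates under Lipschitz or smoothness conditions in both variables. These assumptions are incomparable with ours and do not cover, for example, mixtures over an arbitrary VC class. For model classes of complexity $\sqrt{d/N}$, the only dimension-free method we know runs a no-regret adversary against best responses computed from fresh samples. It needs order $d/\varepsilon^4$ samples for accuracy $\varepsilon$; see [12] for its multi-distribution version. In multi-distribution learning, a different sampling model, [13, 14] obtain a nearly quadratic dependence on $1/\varepsilon$ at a cost linear in the number of distributions. Our bound needs order $d/\varepsilon^2$ samples in every dimension.

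**Bagging and proof techniques.** Bagging is due to Breiman [15]. It is optimal for realizable classification [16] and stabilizes arbitrary algorithms [17]. We are not aware of its use to separate the complexities of two players. Our proof combines classical symmetrization with conditioning on a random number of coordinates, as in [18], and with Marton's method of conditioning on a bad event [19]. Lemma 4 is a version of the usual no-free-lunch argument [20].

### 1.2 Our Contributions

This paper provides: (1) a convex-concave example on which the empirical minimax solution pays the covering term, up to a logarithm [see Section 3.1]; (2) an estimator whose excess risk has no covering term [see Section 3.2]; (3) lower bounds for all algorithms, showing that its rate is optimal and that both convexity and concavity are needed [see Section 4]; (4) the exact exponent of its rate when only the expected Rademacher complexity is controlled [see Section 5].

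**Notations.** We write $[b]=\{1,\dots,b\}$ and $a^+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The variables $\sigma_k$ are independent uniform signs.

## 2 Problem Setup

Agent $i\in[m]$ holds $n$ samples from $P_i$, where $n$ is even. All $N=mn$ samples are independent, and $\mathcal S$ denotes their list. The sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ are compact. The loss $l(x,y;\xi)$ is continuous in $(x,y)$, measurable in $\xi$, and satisfies $|l|\le M$. Define
$$
R(x,y)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim P_i}l(x,y;\xi),\qquad Q(x)=\max_{y\in\mathcal Y}R(x,y),\qquad Q^*=Q(x^*)=\min_{x\in\mathcal X}Q(x).
$$
The *excess risk* of $x$ is $Q(x)-Q^*$. For a list $\mathcal B$ of samples, let $f_{\mathcal B}$ be the average loss and $g_{\mathcal B}(x)=\max_y f_{\mathcal B}(x,y)$. The *empirical minimax solution* $\hat x(\mathcal B)$ minimizes $g_{\mathcal B}$, with any fixed measurable tie-breaking rule.

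**Definition 1.** For $\mathcal S=(\xi_1,\dots,\xi_N)$, let
$$
\hat{\mathscr R}(\mathcal X,y)=\mathbb E_\sigma\sup_{x\in\mathcal X}\frac1N\sum_{k=1}^N\sigma_k l(x,y;\xi_k),\qquad \hat{\mathscr R}_{\mathcal X}=\max_{y\in\mathcal Y}\hat{\mathscr R}(\mathcal X,y).
$$
Define $\hat{\mathscr R}_{\mathcal Y}$ by exchanging the players. The *expected complexity* is $\mathscr R=\max_y\mathbb E\,\hat{\mathscr R}(\mathcal X,y)$.

Suppose $l$ is $L$-Lipschitz in $y$, and let $\mathcal Y_\epsilon$ be a smallest $\epsilon$-net of $\mathcal Y$. With a uniform loss bound $M$, Corollary 1 of [1] gives, with probability at least $1-\delta$,
$$
\sup_x\,\{Q(x)-g_{\mathcal S}(x)\}\lesssim \mathscr R+M\sqrt{\frac{\log(|\mathcal Y_\epsilon|/\delta)}{N}}+L\epsilon. \tag{1}
$$

Our main bound uses $\hat{\mathscr R}_{\mathcal X}$ in place of $\mathscr R$. The quantity $\hat{\mathscr R}(\mathcal X,y)$ is $L$-Lipschitz in $y$ and changes by at most $2M/N$ when one sample changes. Bounded differences and the sub-Gaussian maximal inequality [21] therefore give
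$$
\mathscr R\le \mathbb E\,\hat{\mathscr R}_{\mathcal X}\le \mathscr R+M\sqrt{\frac{2\log|\mathcal Y_\epsilon|}{N}}+L\epsilon. \tag{2}
$$

## 3 Paired Bagging: A dimension-free algorithm for federated minimax learning

We use the following assumptions.

**Assumption 1 (Lipschitz continuity).** The loss is $L$-Lipschitz in $y$, and $\|y\|\le D$ on $\mathcal Y$.

**Assumption 2 (convexity).** The set $\mathcal X$ is convex, and $l$ is convex in $x$.

**Assumption 3 (concavity).** The set $\mathcal Y$ is convex, and $l$ is concave in $y$.

We call a problem *normalized* if $\mathcal Y$ is the unit ball of $\mathbb R^q$ and Assumption 1 holds with $M=L=D=1$.

### 3.1 Analysis on the empirical minimax solution

A bilinear example shows what can go wrong. Let $\xi$ be uniform on $[2N]$, and index the coordinates of $x$ and $y$ by the $N$-subsets $U\subset[2N]$. Let $\mathcal X$ be the simplex, $\mathcal Y$ the unit ball, and
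$$
l(x,y;\xi)=\sum_U x_Uy_U\mathbf 1\{\xi\notin U\}. \tag{3}
$$
Bounding a maximum by a Euclidean norm gives $\hat{\mathscr R}(\mathcal X,y)\le\|y\|/\sqrt N$. Also $Q(x)=\|x\|/2$, so $Q^*$ is exponentially small. Yet any vertex $U$ that contains the sample minimizes $g_{\mathcal S}$ and has risk $1/2$.

This example needs a huge dimension and unfavorable tie-breaking. The next result needs neither.

**Proposition 1.** *For every $q\ge2$ and $N$, there is a normalized problem satisfying Assumptions 2 and 3, with identically distributed agents, such that $\hat{\mathscr R}_{\mathcal X}\le N^{-1/2}$ for every sample. With probability at least $1/16$, the function $g_{\mathcal S}$ has a unique minimizer $\hat x$, and*
$$
\min\{Q(\hat x)-Q^*,\;Q(\hat x)-g_{\mathcal S}(\hat x)\}\gtrsim\min\{1,\sqrt{q/N}\}.
$$

Thus a sharper analysis of the same estimator can improve the covering term in (1) by at most a logarithmic factor.

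### 3.2 Paired Bagging and risk guarantees

---

**Algorithm 1: Paired Bagging**

1. Each agent groups its samples into consecutive pairs, giving $b=N/2$ pairs in total.
2. For $t=1,\dots,K$, independently and in parallel:
   - Each agent keeps a uniformly random member of each pair. Call the resulting half-sample $\mathcal B^t$.
   - The agents and the server compute $\hat x(\mathcal B^t)$.
3. The server outputs $\bar x_K=\frac1K\sum_t\hat x(\mathcal B^t)$.

---

Step 2 can use any federated minimax solver, including FedGDA-GT where it applies. Parallel runs multiply the computation and message size by $K$, but add no communication rounds. We write $\bar x=\bar x_\infty$ for the average over all $2^b$ half-samples.

**Theorem 1.** *Under Assumptions 1–3, for every $1\le K\le\infty$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$
Q(\bar x_K)-Q^*\le 8\hat{\mathscr R}_{\mathcal X}+\Big(\frac4{\sqrt N}+\frac1{\sqrt K}\Big)\Big(LD+M\sqrt{2\log(1/\delta)}\Big).
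$$
*Moreover, $\mathbb E\,Q(\bar x_K)-Q^*\le8\,\mathbb E\hat{\mathscr R}_{\mathcal X}+(4/\sqrt N+1/\sqrt K)LD$.*

The key observation is that $\bar x$ is invariant under swaps within pairs, and hence so is the adversary's best response to it. That response can depend on the entire sample and still remain fixed during symmetrization. Concavity then lets us replace it by a conditional mean that depends only weakly on any one held-out sample.

By (2), the expected bound with $K\ge N$ is never worse than the right side of (1), up to constants and the term $LD/\sqrt N$. It can be much better. Suppose $\mathcal X$ consists of mixtures of base models whose losses, for each fixed $y$, produce at most $(eN/d)^d$ distinct vectors on $N$ points. This is the growth bound behind Lemma 3 of [1]. Massart's lemma and Theorem 1 give
$$
\mathbb E\,Q(\bar x_N)-Q^*\lesssim\frac{M\sqrt{d\log(eN/d)}+LD}{\sqrt N}
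$$
for every $q$.

Solving each empirical problem only to accuracy $\varepsilon$ adds $\varepsilon$ to the bounds. The term $1/\sqrt K$ is needed, since an average of $K$ vertices in (3) has risk at least $1/(2\sqrt K)$.

Without concavity, the same estimator pays only for the adversary's complexity against one fixed model.

**Theorem 2.** *Under Assumption 2 alone,*
$$
\mathbb E\,Q(\bar x)-Q^*\le4\,\mathbb E\hat{\mathscr R}_{\mathcal X}+8\,\mathbb E\hat{\mathscr R}_{\mathcal Y}.
$$

## 4 Lower bounds on minimax learning problems

In this section, an algorithm may be randomized and may see all the data. For a class of problems, define
$$
\mathcal E=\sup_{\text{problem}}\ \inf_{\text{algorithm }\tilde x}\ \sup_{P_1,\dots,P_m}\ \mathbb E\,[Q(\tilde x)-Q^*].
$$

**Theorem 3.** *Let $q\ge2$. Consider the normalized problems with $\hat{\mathscr R}_{\mathcal X}\le r$ for every sample.*

*(a) Under Assumptions 2 and 3, for $1/N\le r\le1$, we have $\mathcal E\asymp r+1/\sqrt N$.*

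*(b) Under Assumption 2 only, for $N^{-1/2}\le r\le1$, we have $\mathcal E\asymp r+\min\{1,\sqrt{q/N}\}$.*

*(c) Under Assumption 3 only, for $N^{-1/2}\le r\le1$, we have $\mathcal E\gtrsim r+\min\{1,\sqrt{q/N}\}$.*

All three lower bounds hold with identically distributed agents.

Theorem 2 is also optimal for individual families of games. Let $\Xi$ be a finite set of matrices with $\Xi=-\Xi$. Consider $l(x,y;\xi)=x^T\xi y$ on two simplices, with $\xi\in\Xi$. Let $r_{\mathcal X}$ and $r_{\mathcal Y}$ be the maxima of $\hat{\mathscr R}_{\mathcal X}$ and $\hat{\mathscr R}_{\mathcal Y}$ over samples. A *subgame* restricts each player to a nonempty subset of pure actions. Let $\mathcal G$ be the maximum over subgames of the minimax expected duality gap, where the gap of an output $(\tilde x,\tilde y)$ is $\max_yR(\tilde x,y)-\min_xR(x,\tilde y)$.

**Theorem 4.** *For every such $\Xi$,*
$$
\tfrac1{12}(r_{\mathcal X}+r_{\mathcal Y})\le\mathcal G\le12(r_{\mathcal X}+r_{\mathcal Y}).
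$$

Learning an equilibrium therefore costs the same, up to constants, as learning best responses to fixed opponents. Uniform convergence can be far more expensive. For the diagonal matrices of (3) and their negatives, $r_{\mathcal X},r_{\mathcal Y}\le N^{-1/2}$, while the uniform deviation under the distribution in (3) is at least $1/2$.

## 5 Bounds under the expected Rademacher complexity

The estimator remains dimension-free when only the quantity $\mathscr R$ of [1] is controlled, but its exponent changes.

**Theorem 5.** *Suppose Assumptions 1–3 hold.*

*(a) We have $\mathbb E\,Q(\bar x)-Q^*\lesssim\mathscr R+(LD)^{2/3}\mathscr R^{1/3}+LD/\sqrt N$.*

*(b) If $\mathcal Y$ is the ball of radius $D$ and $l$ is affine in $y$, the middle term can be dropped.*

*(c) For every $r\in[N^{-1/2},1]$, there is a problem with $L=D=1$, $M=2$ and $\mathscr R\le7r$, on which $Q(\bar x)-Q^*\ge r^{1/3}/2$ with probability at least $3/4$.*

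Part (b) is optimal over all algorithms, because the examples for Theorem 3(a) are affine in $y$. Part (c) concerns Algorithm 1 only.

## 6 Conclusion

The covering term of [1] is real for the empirical minimax solution, but unnecessary for convex-concave learning. Paired Bagging attains the optimal excess risk $\Theta(r+1/\sqrt N)$ in every dimension, and neither convexity nor concavity can be dropped. We leave open whether another algorithm improves the exponent $1/3$ for non-affine losses when only the expected complexity is bounded.

## Appendix A. Analysis of the empirical minimax solution

### A.1 Technical lemmas

**Lemma 1.** *Let $1\le d\le N$ and $\Xi_d=\{\pm e_1,\dots,\pm e_d\}$. For independent uniform $\xi_k\in\Xi_d$, put $T=\|\frac1N\sum_k\xi_k\|_1$. Then $\mathbb P(T\ge\frac14\sqrt{d/N})\ge1/16$. Moreover, the largest empirical Rademacher complexity of $\{\langle s,\cdot\rangle:s\in\{\pm1\}^d\}$ on $\Xi_d$ lies between $\frac12\sqrt{d/N}$ and $\sqrt{d/N}$.*

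*Proof.* Put $\lambda=N/d\ge1$. A coordinate $Z$ of $\sum_k\xi_k$ has $\mathbb EZ^2=\lambda$ and $\mathbb EZ^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt\lambda/2$, so $\mathbb ET\ge\frac12\sqrt{d/N}$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, we have $\mathbb ET^2\le d/N$. The Paley–Zygmund inequality proves the first claim.

The empirical complexity equals $\mathbb E_\sigma\|\frac1N\sum_k\sigma_k\xi_k\|_1$. It is at most $\sqrt{d/N}$ by the same norm inequality, and its mean over uniform samples is $\mathbb ET$. ∎

Let $d=\min\{q-1,N\}$. By volume, the unit ball of $\mathbb R^{q-1}$ contains $2^{q-1}$ points at mutual distance at least $1/2$. Lifting them to a hemisphere gives unit vectors $w_s\in\mathbb R^q$, $s\in\{\pm1\}^d$, with the same separation. For $\|y\|\le1$ and $\xi\in\Xi_d$, define
$$
G_s(y)=\langle w_s,y\rangle-\tfrac{31}{32}\|y\|,\qquad c_s(\xi)=\tfrac12(1+\langle s,\xi\rangle),\qquad h_s(y;\xi)=\min\{G_s(y),\,c_s(\xi)G_s(y)\}.
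$$

**Lemma 2.** *At each $y$, at most one $G_s(y)$ is positive. Each $h_s$ is concave and $2$-Lipschitz in $y$, with $|h_s|\le2$. Also $h_s(y;\xi)\le c_s(\xi)\|y\|/32$, with equality at $y=0$ and $y=w_s$. For fixed $y$, the class $\{h_s(y;\cdot)\}_s\cup\{0\}$ has empirical Rademacher complexity at most $2/\sqrt N$.*

*Proof.* If $G_s(y)>0$, then $y/\|y\|$ is at distance less than $1/4$ from $w_s$, which determines $s$. The claims about a single $h_s$ follow from $c_s\in\{0,1\}$ and the definition of $G_s$.

Finally, $h_s=\min\{G_s,0\}+c_sG_s^+$. As a function of $\xi$, the first term is a constant in $[-2,0]$. The second is either zero or one fixed function bounded by $1/32$. Each of these two classes has complexity at most $1/\sqrt N$. ∎

### A.2 Proof of Proposition 1

Let $\xi$ be uniform on $\Xi_d$. Put $\varepsilon=\frac14\sqrt{d/N}$ and choose distinct numbers $t_s\in[0,\frac1{4N})$. On $\mathcal X=\{x\ge0:\sum_sx_s\le1\}$, define
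$$
l(x,y;\xi)=\frac14\left[\sum_sx_s\Big(h_s(y;\xi)+\frac{\langle s,\xi\rangle+t_s}{2\sqrt d}\Big)-\frac{1-\varepsilon}{64}\|y\|\right].
$$
This is a normalized convex-concave problem. Lemmas 1 and 2 give $\hat{\mathscr R}_{\mathcal X}\le\frac14(2+\frac12+\frac18)/\sqrt N\le N^{-1/2}$.

Suppose $T\ge\varepsilon$, which has probability at least $1/16$. Let $\bar\xi$ be the sample mean. Since $\langle s,\bar\xi\rangle\in\mathbb Z/N$, the numbers $\langle s,\bar\xi\rangle+t_s$ are distinct. Their minimum is negative and is attained at an $s$ with $\langle s,\bar\xi\rangle=-T$. The corresponding vertex $\hat x$ uniquely minimizes $f_{\mathcal S}(\cdot,0)$.

The sample mean of this $c_s$ is at most $(1-\varepsilon)/2$. Lemma 2 then gives $g_{\mathcal S}(\hat x)=f_{\mathcal S}(\hat x,0)<0$. Because $g_{\mathcal S}\ge f_{\mathcal S}(\cdot,0)$, the vertex $\hat x$ also uniquely minimizes $g_{\mathcal S}$.

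In the population, $c_s$ has mean $1/2$. Hence $Q(\hat x)\ge R(\hat x,w_s)\ge\varepsilon/256$, whereas $Q^*\le Q(0)=0$. ∎

## Appendix B. Risk analysis of Paired Bagging

We use two standard facts. Deleting terms from a Rademacher sum cannot increase its expected supremum, by Jensen's inequality. Also, for $|\phi|\le M$, Pinsker's inequality gives
$$
|\mathbb E_\nu\phi-\mathbb E_P\phi|\le M\sqrt{2\,\mathrm{KL}(\nu\|P)}. \tag{4}
$$

Write the pairs as $(\xi_k,\xi_k')$, $k\in[b]$. Let $R_k$ be the population risk of the agent owning pair $k$, so that $R=\frac1b\sum_kR_k$. For $\tau\in\{0,1\}^b$, let $\mathcal B_\tau$ be the corresponding half-sample and $\mathcal B_\tau'$ its complement. Define
$$
W=\max_{y\in\mathcal Y}\mathbb E_\tau R(\hat x(\mathcal B_\tau),y),
$$
where $\tau$ is uniform. Assumption 2 gives $Q(\bar x)\le W$.

Let $y^\circ$ be the lexicographically smallest maximizer. Then $W$, $y^\circ$ and $\hat{\mathscr R}_{\mathcal X}$ are invariant under swaps within pairs. From now on, $\mathcal B=(\xi_k)_{k\le b}$ and $\hat x=\hat x(\mathcal B)$.

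### B.1 A bound on the empirical value

For independent variables, the following estimate is known up to constants from the stability of regularized solutions [6]. We need it under a change of measure.

**Lemma 3.** *Let $\mathcal Y$ be convex with $\|y\|\le D$. Let $\phi(y;\zeta)$ be concave and $L$-Lipschitz in $y$, with $|\phi|\le M$. Suppose the joint law of $\zeta_1,\dots,\zeta_b$ has divergence at most $H$ from a product $\pi_1\otimes\dots\otimes\pi_b$. Put $\phi_k(y)=\mathbb E_{\zeta\sim\pi_k}\phi(y;\zeta)$. Then*
$$
\mathbb E\max_y\frac1b\sum_k\phi(y;\zeta_k)\le\max_y\frac1b\sum_k\phi_k(y)+\frac{LD+M\sqrt{2H}}{\sqrt b}.
$$

*Proof.* Let $v$ be the empirical maximizer and $v_k=\mathbb E[v\mid\zeta_1,\dots,\zeta_k]$. Let $H_k$ be the mean divergence from $\pi_k$ of the law of $\zeta_k$ given its predecessors. Then $\sum_kH_k\le H$ and $\sum_k\mathbb E\|v_k-v_{k-1}\|^2\le D^2$. Concavity, Lipschitz continuity and (4) give
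$$
\mathbb E\phi(v;\zeta_k)\le\mathbb E\phi(v_k;\zeta_k)\le\mathbb E\phi_k(v_{k-1})+L\,\mathbb E\|v_k-v_{k-1}\|+M\sqrt{2H_k}.
$$
Concavity also gives $\mathbb E\phi_k(v_{k-1})\le\phi_k(v_0)$. Sum over $k$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 1

Let $A$ be a swap-invariant event of positive probability, and write $\mathbb E_A$ for expectation conditional on $A$. Put $H=\log(1/\mathbb P(A))$ and $\Gamma=LD+M\sqrt{2H}$. We first prove
$$
\mathbb E_A\big[W-Q^*-8\hat{\mathscr R}_{\mathcal X}\big]\le4\Gamma/\sqrt N. \tag{5}
$$
The conditional law is swap-invariant, so $\mathbb E_AW=\mathbb E_AR(\hat x,y^\circ)$.

For $J\subseteq[b]$, let $\mathcal S_J=(\mathcal B,(\xi_k')_{k\in J})$, and set
$$
u_J=\mathbb E_A[y^\circ\mid\mathcal S_J]\in\mathcal Y,\qquad V_J=\mathbb E_A\|u_J\|^2.
$$
Let $H_J$ be the divergence of the law of $\mathcal S_J$ given $A$ from its original product law. Then $V_J\in[0,D^2]$ and $H_J\in[0,H]$.

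**Step 1: passing to held-out samples.** Fix $k\in J$. Since $\hat x$ is determined by $\mathcal B$, concavity gives
$$
\mathbb E_AR_k(\hat x,y^\circ)\le\mathbb E_AR_k(\hat x,u_{J\setminus k}).
$$
By the chain rule, the law of $\xi_k'$ given $A$ and $\mathcal S_{J\setminus k}$ has mean divergence $H_J-H_{J\setminus k}$ from its original law. By orthogonality, $\mathbb E_A\|u_J-u_{J\setminus k}\|^2=V_J-V_{J\setminus k}$. Hence (4) and Lipschitz continuity give
$$
\mathbb E_AR_k(\hat x,y^\circ)\le\mathbb E_Al(\hat x,u_J;\xi_k')+e_{J,k}, \tag{6}
$$
where $e_{J,k}=L\sqrt{V_J-V_{J\setminus k}}+M\sqrt{2(H_J-H_{J\setminus k})}$.

**Step 2: symmetrization.** Swapping a pair in $J$ preserves the conditional law, the point $y^\circ$, and the $\sigma$-field generated by $\mathcal S_J$. It therefore preserves $u_J$ almost surely. Bounding $\hat x$ by a supremum and then swapping at random,
$$
\begin{aligned}
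\mathbb E_A\sum_{k\in J}\big[l(\hat x,u_J;\xi_k')-l(\hat x,u_J;\xi_k)\big]
&\le\mathbb E_A\mathbb E_\sigma\sup_x\sum_{k\in J}\sigma_k\big[l(x,u_J;\xi_k')-l(x,u_J;\xi_k)\big]\\
&\le2N\,\mathbb E_A\hat{\mathscr R}_{\mathcal X}.
\end{aligned} \tag{7}
$$
Since $\mathbb E_A[u_J\mid\mathcal B]=u_\emptyset$, concavity gives $\mathbb E_Al(\hat x,u_J;\xi_k)\le\mathbb E_Al(\hat x,u_\emptyset;\xi_k)$. Put $a_k=\mathbb E_A[R_k(\hat x,y^\circ)-l(\hat x,u_\emptyset;\xi_k)]$. Combining the last inequality with (6) and (7),
$$
\sum_{k\in J}a_k\le2N\,\mathbb E_A\hat{\mathscr R}_{\mathcal X}+\sum_{k\in J}e_{J,k}. \tag{8}
$$

**Step 3: averaging over $J$.** Let $\bar a=\frac1b\sum_ka_k$. Let $\bar V_j$ and $\bar H_j$ be the averages of $V_J$ and $H_J$ over sets of size $j$. Deleting a uniform element from a uniform $j$-set gives a uniform $(j-1)$-set. Thus (8) and concavity of the square root imply
$$
j\bar a\le2N\,\mathbb E_A\hat{\mathscr R}_{\mathcal X}+j\Big(L\sqrt{\bar V_j-\bar V_{j-1}}+M\sqrt{2(\bar H_j-\bar H_{j-1})}\Big).
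$$
Sum over $j\in[b]$ and apply Cauchy–Schwarz, using $\sum_jj^2\le b(b+1)^2/3$. Dividing by $b(b+1)/2$ gives
$$
\bar a\le8\,\mathbb E_A\hat{\mathscr R}_{\mathcal X}+\frac{2\Gamma}{\sqrt{3b}}.
$$
Now $\bar a=\mathbb E_AW-\mathbb E_Af_{\mathcal B}(\hat x,u_\emptyset)$, and $f_{\mathcal B}(\hat x,u_\emptyset)\le g_{\mathcal B}(\hat x)\le g_{\mathcal B}(x^*)$. Lemma 3 gives $\mathbb E_Ag_{\mathcal B}(x^*)\le Q^*+\Gamma/\sqrt b$. Since $\sqrt2(1+2/\sqrt3)<4$, this proves (5).

**Step 4: high probability and finite $K$.** Put $\Gamma_\delta=LD+M\sqrt{2\log(1/\delta)}$. The event
$$
A=\{W-Q^*-8\hat{\mathscr R}_{\mathcal X}>4\Gamma_\delta/\sqrt N\}
$$
is swap-invariant, and $\mathbb P(A)\ge\delta$ would contradict (5).

Next condition on $\mathcal S$. By convexity, $Q(\bar x_K)\le\max_y\frac1K\sum_tR(\hat x(\mathcal B^t),y)$. Apply Lemma 3 to the $K$ independent selectors, with $\phi(y;\tau)=R(\hat x(\mathcal B_\tau),y)$. Conditioning on the bad event in the same way gives $Q(\bar x_K)\le W+\Gamma_\delta/\sqrt K$ with probability at least $1-\delta$.

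A union bound proves the first claim. Taking $H=0$ in both arguments proves the second. ∎

### B.3 Proof of Theorem 2

For each $y$, write $R=(R-f_{\mathcal B_\tau'})+(f_{\mathcal B_\tau'}-f_{\mathcal B_\tau})+f_{\mathcal B_\tau}$ at the point $(\hat x(\mathcal B_\tau),y)$. Averaging over $\tau$ and then maximizing over $y$ gives
$$
W\le\mathbb E_\tau\sup_y(R-f_{\mathcal B_\tau'})(\hat x(\mathcal B_\tau),y)+\sup_y\mathbb E_\tau\sup_x(f_{\mathcal B_\tau'}-f_{\mathcal B_\tau})(x,y)+\mathbb E_\tau g_{\mathcal B_\tau}(x^*).
$$
The middle term is at most $(2N/b)\hat{\mathscr R}_{\mathcal X}=4\hat{\mathscr R}_{\mathcal X}$.

For fixed $\tau$, the model $\hat x(\mathcal B_\tau)$ is independent of $\mathcal B_\tau'$. Ordinary symmetrization therefore bounds the mean of the first term by $4\,\mathbb E\hat{\mathscr R}_{\mathcal Y}$. It bounds the mean of the last term by $Q^*+4\,\mathbb E\hat{\mathscr R}_{\mathcal Y}$. ∎

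## Appendix C. Analysis of the lower bounds

**Lemma 4.** *Let $\Xi=-\Xi$ be finite, and suppose $h(x;-\xi)=-h(x;\xi)$. Let $\rho$ be the largest empirical Rademacher complexity of $\{h(x;\cdot)\}_x$ on $N$ points. For every algorithm, some distribution $P$ on $\Xi$ forces expected excess risk at least $\rho/6$ in minimizing $\mathbb E_Ph(x;\xi)$ from $N$ samples.*

*Proof.* Let $z_1,\dots,z_N$ attain $\rho$. Draw signs $\sigma_{k,j}$ for $k\in[N]$ and $j\in[3]$, and let $P$ be uniform on the list of points $\sigma_{k,j}z_k$.

A sum of three signs is symmetric and has mean absolute value $3/2$. By Jensen's inequality over these absolute values, the mean optimal risk is at most $-\frac1{3N}\cdot\frac32N\rho=-\rho/2$.

Reveal the index $(k,j)$ and the sign of every observation to the algorithm. The observed indices are independent of the signs, and there are at most $N$ of them. Unobserved signs contribute zero to its mean risk. Observed signs contribute at least $-\frac1{3N}N\rho=-\rho/3$. The difference is at least $\rho/6$. ∎

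### C.1 Proof of Theorem 3

We use the following testing fact. Suppose that the excess risks of every model under two hypotheses sum to $a$, and that the two laws of the sample have total variation distance at most $1/2$. Then every algorithm has expected excess risk at least $a/4$ under one of them.

**Part (a).** The upper bound is Theorem 1.

For the term $r$, take $l=r\langle x,\xi\rangle$ with $x\in[-1,1]^N$ and $\xi\in\Xi_N$. Lemmas 1 and 4 give $\hat{\mathscr R}_{\mathcal X}\le r$ and excess risk at least $r/12$. This example also applies in parts (b) and (c).

For the term $1/\sqrt N$, put $\varepsilon=1/(4\sqrt N)$ and $l=\frac12y_1(\xi-\varepsilon x)$, with $x\in[-1,1]$ and $\xi\in\{\pm1\}$. Then $\hat{\mathscr R}_{\mathcal X}\le1/N$. If $\xi$ has mean $\pm\varepsilon$, the excess risk is $\frac\varepsilon2(1\mp x)$. These risks sum to $\varepsilon$. The two sample laws have divergence $N\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3/16$, so the testing fact applies.

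**Part (b).** For fixed $x$, the class $\{l(x,y;\cdot)\}_y$ has uniform covering numbers at most $(3/\epsilon)^q$ for $\epsilon\le1$. Dudley's entropy bound [21] gives
$$
\hat{\mathscr R}_{\mathcal Y}\lesssim N^{-1/2}\int_0^1\sqrt{q\log(3/\epsilon)}\,d\epsilon\lesssim\sqrt{q/N}.
$$
Theorem 2 and the trivial bound $2$ prove the upper estimate.

For the lower estimate, use $d$ and $G_s$ from Appendix A, and put $\varepsilon=\sqrt{d/(2N)}$. A sample is now a vector $(\xi_s)_s$ of $2^d$ independent signs. For $x\in[0,1]$, let
$$
l(x,y;\xi)=\frac x4\sum_sG_s^+(y)\,\xi_s+\frac{(1-x)\varepsilon}{256}.
$$
At most one summand is active at each $y$. Hence the problem is normalized and $\hat{\mathscr R}_{\mathcal X}\le N^{-1/2}$.

If all signs are unbiased, the excess risk is $(1-x)\varepsilon/256$. If exactly one has mean $\varepsilon$, it is $x\varepsilon/256$. Choose the biased coordinate uniformly. The resulting mixture of sample laws has $\chi^2$-divergence
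$$
2^{-d}\big((1+\varepsilon^2)^N-1\big)\le2^{-d}e^{d/2}\le1
$$
from the unbiased law. Their total variation distance is at most $1/2$, so the testing fact applies.

**Part (c).** Take $\mathcal X=\{\pm1\}^d$ and $l(s,y;\xi)=h_s(y;\xi)/2$. By Lemma 2, this problem is normalized and concave in $y$, with $\hat{\mathscr R}_{\mathcal X}\le N^{-1/2}$. For every distribution, $Q(s)=(1+\langle s,\mathbb E\xi\rangle)/128$. Lemmas 1 and 4 give excess risk $\gtrsim\sqrt{d/N}$. ∎

### C.2 Proof of Theorem 4

By the minimax theorem, the duality gap is the sum of the two players' excess risks. Passing to a subgame cannot increase either complexity. Applying Theorem 2 to each player proves the upper bound.

The function $\hat{\mathscr R}(\mathcal X,y)$ is convex in $y$, so $r_{\mathcal X}$ is attained at a pure action. Restrict the adversary to that action. The duality gap is then the excess risk in Lemma 4, so $\mathcal G\ge r_{\mathcal X}/6$. Symmetrically, $\mathcal G\ge r_{\mathcal Y}/6$. ∎

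## Appendix D. Proof of Theorem 5

We use the notation of Appendix B, without conditioning on an event. Put $u=\mathbb E[y^\circ\mid\mathcal B]$ and $\Delta_k(x,y)=R_k(x,y)-l(x,y;\xi_k)$. Concavity and Lemma 3 give
$$
\mathbb E\,Q(\bar x)-Q^*\le\frac{LD}{\sqrt b}+\frac1b\,\mathbb E\sum_k\Delta_k(\hat x,u). \tag{9}
$$
For fixed $y\in\mathcal Y$ and $C\subseteq[b]$, symmetrization gives, with either sign,
$$
\mathbb E\sup_x\Big\{\pm\sum_{k\in C}\Delta_k(x,y)\Big\}\le2N\mathscr R. \tag{10}
$$

Write the orthogonal Hoeffding decomposition [22] as $u=\sum_{I\subseteq[b]}u^I$. Here $u^I$ depends only on $(\xi_k)_{k\in I}$ and has mean zero in each of these variables. Each $u^I$ is also a component of $y^\circ$ in its decomposition over all $N$ samples. Swapping pairs in $I$ produces $2^{|I|}$ orthogonal components of $y^\circ$ with the same norm. Therefore
$$
\sum_I2^{|I|}\,\mathbb E\|u^I\|^2\le D^2. \tag{11}
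$$
Let $u^{-C}=\sum_{I\cap C=\emptyset}u^I$. This is the conditional mean of $u$ given $(\xi_k)_{k\notin C}$, so it lies in $\mathcal Y$. For any partition of $[b]$ into blocks $C$, (11) implies
$$
\sum_C\mathbb E\|u-u^{-C}\|^2\le\sum_I|I|\,\mathbb E\|u^I\|^2\le D^2. \tag{12}
$$

**Part (a).** Partition $[b]$ into $a\le b$ blocks of size at most $2b/a$. In block $C$, replace $u$ by $u^{-C}$ and apply (10) conditionally. Each $\Delta_k$ is $2L$-Lipschitz in $y$. By (12), the last term of (9) is therefore at most $4a\mathscr R+4LD/\sqrt a$. Choose $a=\min\{b,\lceil(LD/\mathscr R)^{2/3}\rceil\}$, or $a=b$ if $\mathscr R=0$.

**Part (b).** By (12) with singleton blocks, replacing $u$ by $u^{-\{k\}}$ in the $k$th term of (9) costs at most $2LD/\sqrt b$ in total.

Let $J$ be an independent uniform subset of $[b]$, and set $w=\sum_{I\subseteq J}2^{|I|}u^I$. Then $\mathbb E\|w\|^2\le D^2$ by (11), and $\mathbb E_J[w\mid k\notin J]=u^{-\{k\}}$. Extending $\Delta_k$ affinely to $\mathbb R^q$,
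$$
\sum_k\Delta_k(\hat x,u^{-\{k\}})=2\,\mathbb E_J\sum_{k\notin J}\Delta_k(\hat x,w).
$$
With $\lambda=\max\{1,\|w\|/D\}$, we have $\Delta_k(x,w)=\lambda\Delta_k(x,w/\lambda)-(\lambda-1)\Delta_k(x,0)$.

Condition on $J$ and $(\xi_k)_{k\in J}$, which fixes $w$, and apply (10) to both terms. Since $\mathbb E(2\lambda-1)\le3$, the last display has mean at most $12N\mathscr R$. Thus (9) is at most $24\mathscr R+3LD/\sqrt b$.

**Part (c).** Let $q=N^3$, let $\xi$ be uniform on $[q]$, and put $t=\lceil r^{2/3}b\rceil\le2r^{2/3}b$. For each $b$-subset $U\subset[q]$, define on the unit ball
$$
F_U(y)=\min_{C\subseteq U,\ |C|=t}\ \frac1{\sqrt t}\sum_{j\in C}y_j.
$$
This function is concave and $1$-Lipschitz, with $|F_U|\le1$. Averaging over $C$ shows that $F_U\le\sqrt{t/b}$. On $\mathcal X=\{x\ge0:\sum_Ux_U\le1\}$, let
$$
l(x,y;\xi)=\sum_Ux_U\Big[F_U(y)-\big(F_U^+(y)+N^{-1/2}\big)\mathbf 1\{\xi\in U\}\Big].
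$$
Since $F_U-F_U^+=\min\{F_U,0\}$, Assumptions 1–3 hold with the stated constants.

We first bound $\mathscr R$. Fix $y$. The constants $F_U(y)$ and the terms with coefficient $N^{-1/2}$ together contribute at most $2/\sqrt N$. The remaining contribution is at most the mean of $\max_UF_U^+(y)\,n_U/N$, where $n_U$ counts the samples in $U$. There are three cases.

- The sample has a repeated point with probability at most $1/(2N)$. The quantity is then at most $1$.
- If $n_U<t$, then $F_U^+n_U/N\le(t/b)^{3/2}\le3r$.
- If the points are distinct and $n_U\ge t$, then $F_U^+\le(\sum_{\xi\in\mathcal S}y_\xi^2)^{1/2}$. This has mean at most $\sqrt{N/q}=1/N$.

Hence $\mathscr R\le7r$.

With probability at least $3/4$, all sample points are distinct. For each half-sample $\mathcal B$, the vertex $U=\mathcal B$ then uniquely minimizes $f_{\mathcal B}(\cdot,0)$, and its empirical loss is maximized at $y=0$. It is therefore the unique minimizer of $g_{\mathcal B}$.

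At $y=\mathbf 1_{\mathcal S}/\sqrt N$, all these vertices have $F_U(y)=\sqrt{t/N}$. Consequently
$$
Q(\bar x)\ge(1-2b/q)\sqrt{t/N}\ge r^{1/3}/2,
$$
while $Q^*\le Q(0)=0$. ∎
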